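# Confounded but Correct? Two-Tower Models Trained on Their Own Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager, Zoeter and de Rijke showed that a logging policy which ties documents to positions can amplify the bias of a misspecified two-tower click model. They recommend randomization or propensity weighting. We ask what happens when the logging policy is the model itself. We study a linear relevance tower that can express the correct order of documents but not their click probabilities, which follow a different unknown increasing curve at each rank. Queries have $K$ i.i.d. candidates, a fraction $\tau$ of lists is shuffled, and ranks carry comparable weight in the loss. For every density of bounded features, we prove that all models fitting their own logs approach the correct ranking as $K\to\infty$ and $\tau\to0$. For Gaussian-smoothed features the error is $O(\tau+1/K)$, and this rate is tight. Gradient training on the live ranker attains nearly the same accuracy. Propensity weighting cancels the effect and can misorder 99% of document pairs for every $K$.

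## 1 Introduction

An additive two-tower model predicts a click by adding a position logit to a relevance logit [2, 3]. Hager et al. [1] explain when its training data can mislead it. If the model is well specified and identified, the logging policy does not affect the fitted parameters. If it is misspecified, the policy can amplify their bias. In their simulations, position bias estimates worsen as the policy becomes more deterministic, and inverse propensity scoring (IPS) removes the amplification.

Their logging policy is trained separately from the click model. A deployed relevance tower, however, produces the lists on which it is next trained. This looks like the worst case, since the model's own errors now decide where documents appear. We ask three questions about this loop:

- **(RQ1)** How well does a misspecified two-tower model rank when it fits its own logs?
- **(RQ2)** Does training in the loop reach this accuracy?
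- **(RQ3)** Do randomization and propensity weighting help?

We consider models that can represent the correct ranking but have the wrong functional form for clicks. For them, the loop repairs the ranking. In a long sorted list, a document's rank nearly determines its score, so the position logits can fit an arbitrary curve of that score. They absorb the functional form error. The remaining gradient compares documents of almost equal score, and it points toward the correct ranking whenever clicks increase with relevance.

Our contributions are:

- A bound on the ranking error of every model that fits its own logs, giving consistency without symmetry assumptions on the features (Theorems 1 and 2).
- A geometric convergence guarantee for gradient training in the loop (Theorem 3).
- A matching lower bound, a constant lower bound for IPS, and an instance where the ranking and the position bias estimate cannot both be accurate (Theorem 4).

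## 2 Related Work

*Two-tower models and logging policies.* Yan et al. [3] question the additive form and propose richer models. Zhang et al. [4] describe confounding by strong logging policies, and Chen et al. [5] characterize identifiability. Hager et al. [1] separate the two issues. Islam et al. [6] correct for the logging policy with control functions. These works treat dependence between position and relevance as an obstacle. We know of no earlier result showing that it makes a misspecified two-tower ranker consistent.

*Regression with an unknown link.* Li and Duan [7] show that regression with a wrong link recovers the true direction if the conditional mean of the features is linear in the true score. Without this condition, one can estimate the link explicitly, as in the Isotron [8, 9] and the score estimators of Balabdaoui et al. [10]. The conditional covariance argument in Lemma 1 comes from this literature. Our learner has no link estimator and faces $K$ different links. What is new is that sorting substitutes for link estimation, together with the sharp rate at which it does so.

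*Learning from one's own decisions.* Our fixed points are performatively stable in the sense of Perdomo et al. [11], whose guarantees rely on the data depending weakly on the model. Here the dependence itself produces the guarantee. For misspecified bandits, Banerjee and Gopalan [12] identify instances on which standard algorithms still succeed, Dimakopoulou et al. [13] use propensity weights, and Arya and Ong [14] learn decision boundaries directly under an unknown link.

## 3 Two-Tower Models

**Documents.** Each query has $K\ge2$ candidates whose features are independent copies of a vector $X\in\mathbb R^d$, $d\ge2$. We consider two classes.

- *Bounded features:* $|X|\le B$, and $X$ has an arbitrary density.
- *Smoothed features:* $X=Y+N$, where $|Y|\le B$ is arbitrary and $N$ is an independent standard Gaussian vector.

In both classes, all orthonormal $u,v$ satisfy
$$|\mathbb E[v\cdot X\mid u\cdot X]|\le B,\qquad \operatorname{Var}(v\cdot X\mid u\cdot X)\le1+B^2.\tag{1}$$

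**Users.** The correct ranking sorts by $Z=w_*\cdot X$ for an unknown unit vector $w_*$. Given the list, a document at rank $k$ is clicked with probability $e_kb_k(Z)$. Here $e_k\in(0,1]$, and the unknown $C^1$ functions $b_k$ satisfy
$$\delta\le b_k\le1-\delta,\qquad 0\le b_k'(z)\le\frac{L}{1+z^2},\qquad b_k'\ge\ell\ \text{ on }[-B-1,B+1],\tag{2}$$
for positive constants $\delta,\ell,L$. Subject to these bounds, this covers the position-based model, trust bias, additive logits with a nonlinear increasing relevance curve, and mixtures of such users.

**Logging.** A relevance tower $w=\rho u$, with $\rho>0$ and $|u|=1$, ranks by the score $S=u\cdot X$. As in [1], the policy shuffles uniformly with probability $\tau$ and otherwise sorts by decreasing score. We write $X_k,S_k,Z_k$ for the values at rank $k$.

Let $F$ and $f$ be the distribution function and density of $S$. Sorting places a document of score $s$ at rank $k$ with probability
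$$\pi_k(s)=\binom{K-1}{k-1}(1-F(s))^{k-1}F(s)^{K-k}.$$
Thus $X_k$ has density $\tau+(1-\tau)K\pi_k(u\cdot x)$ relative to $X$, which gives two facts:

- **(P1)** The laws of $X_1,\dots,X_K$ average to the law of $X$.
- **(P2)** The law of $X_k$ given $S_k=s$ is that of $X$ given $S=s$.

**Training.** The model predicts $\sigma(\theta_k+w\cdot x)$, where $\sigma$ is the sigmoid. On the logs of ranker $u$, it minimizes the cross-entropy
$$\mathcal L_u(\theta,w)=\sum_k\frac{a_k}{e_k}\,\mathbb E\,\mathrm{CE}\big(\text{click}_k,\sigma(\theta_k+w\cdot X_k)\big),\qquad a_k>0,\quad\sum_ka_k=1.$$
The *standard*, unweighted loss corresponds to $a_k\propto e_k$. We call the loss *balanced* if $1/(AK)\le a_k\le A/K$ for a constant $A$. The standard loss is balanced when $\max_ke_k\le A\min_ke_k$. For any position bias, one obtains a balanced loss by dividing each rank's loss by a fixed, constant-factor estimate of its click rate.

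**Definition.** A model $(\theta,w)$ with $w\ne0$ is *self-consistent* if it minimizes $\mathcal L_{w/|w|}$. Its *ranking error* $\phi\in[0,\pi]$ is the angle between $w$ and $w_*$.

Self-consistent models always exist (Appendix A). A pair of documents is misordered exactly when its feature difference lies in a double wedge of angle $\phi$, so the fraction of misordered pairs vanishes with $\phi$.

Unless stated otherwise, positive constants $c,C$ depend only on $B,\delta,\ell,L,A$ and, for bounded features, on the feature law. They never depend on $K$ or $\tau$.

## 4 RQ1: Ranking Error of Self-Consistent Models

### 4.1 Decomposing the gradient

Fix $w=\rho u$, log with $u$, and choose the optimal $\theta$. Put $\hat b_k(s)=\sigma(\theta_k+\rho s)/e_k$. Optimality means that $\mathbb E\hat b_k(S_k)=\mathbb Eb_k(Z_k)$ at every rank. The negative gradient in $w$, with the logs held fixed, is therefore
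$$G=\sum_ka_k\operatorname{Cov}\big(X_k,\ b_k(Z_k)-\hat b_k(S_k)\big).$$
By convexity, the model is self-consistent exactly when $G=0$.

For functions of a document and its rank, define the within-rank covariance
$$\langle g,h\rangle=\sum_ka_k\operatorname{Cov}\big(g_k(X_k),h_k(X_k)\big),\qquad\|g\|^2=\langle g,g\rangle.$$
For unit $v\perp u$, let
$$m_v(s)=\mathbb E[v\cdot X\mid S=s],\qquad\bar b_k(s)=\mathbb E[b_k(Z)\mid S=s].$$
Write $w_*=u\cos\phi+v_*\sin\phi$ with unit $v_*\perp u$. Two numbers govern our analysis:
$$V=\sup_{u,v}\max\{\|m_v\|^2,\|\bar b\|^2\},\qquad\kappa=\inf_{u\ne\pm w_*}\frac{\sum_ka_k\,\mathbb E\operatorname{Var}(b_k(Z_k)\mid S_k)}{\sin^2\phi}.$$
The number $V$ is small when rank nearly determines score. The number $\kappa$ measures how much click probabilities differ among documents that a wrong ranker scores equally.

**Lemma 1 (Gradient decomposition).** *For unit $v\perp u$,*
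$$v\cdot G=T_v+\langle m_v,\bar b-\hat b\rangle,$$
*where $|T_v|\le L(1+B^2)\sin\phi$ and $T_{v_*}\ge(\kappa/L)\sin\phi$.*

*Proof.* The law of total covariance and (P2) give the identity with
$$T_v=\sum_ka_k\,\mathbb E\operatorname{Cov}(v\cdot X_k,b_k(Z_k)\mid S_k).$$
Since $b_k$ is nondecreasing and $L$-Lipschitz, comparing two independent copies shows that, under any law of $Z$,
$$\operatorname{Var}b_k(Z)\le L\operatorname{Cov}(Z,b_k(Z))\le L^2\operatorname{Var}Z.\tag{3}$$
Apply this conditionally on $S_k$, using $Z_k=S_k\cos\phi+(v_*\cdot X_k)\sin\phi$. The first inequality gives the lower bound on $T_{v_*}$. The outer inequality, Cauchy–Schwarz and (1) give the upper bound on $|T_v|$. ∎

### 4.2 A bound for every self-consistent model

The fitted scale $\rho$ is unconstrained, so $\hat b$ could be very steep. We control it by comparing the model with one that ignores the features.

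**Theorem 1 (Error of self-consistent models).** *Let $M_0=L(3+4B)/\delta$. If $V<4\kappa/M_0^2$, every self-consistent model satisfies*
$$\phi<\pi/2\qquad\text{and}\qquad\sin\phi\le M_0V/\kappa.$$

*Proof.* For Bernoulli distributions,
$$(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{q(1-q)}.$$
On its own logs, the model has no greater loss than the model with $w=0$ that predicts $q_k=e_k\mathbb E\bar b_k(S_k)$. Both predictions depend only on $k$ and $S_k$. Hence
$$\sum_k\frac{a_k}{e_k}\mathbb E\,\mathrm{KL}(e_k\bar b_k\,\|\,e_k\hat b_k)\le\sum_k\frac{a_k}{e_k}\mathbb E\,\mathrm{KL}(e_k\bar b_k\,\|\,q_k).$$
Put $h_k=\hat b_k^{1/2}-\bar b_k^{1/2}$. Since $q_k(1-q_k)\ge e_k\delta/2$, we obtain
$$H:=\sum_ka_k\mathbb Eh_k(S_k)^2\le\frac2\delta\|\bar b\|^2.$$
Write $m=m_{v_*}$. We have $\hat b_k-\bar b_k=2\bar b_k^{1/2}h_k+h_k^2$, and $m$ differs from its mean at any rank by at most $2B$. Cauchy–Schwarz and $\delta\le1/2$ give
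$$|\langle m,\bar b-\hat b\rangle|\le2\|m\|\sqrt H+2BH\le\frac{2+4B}{\delta}\sqrt V\,\|\bar b\|.\tag{4}$$
As $G=0$, Lemma 1 yields $\sin\phi\le M_0V/\kappa$.

It remains to exclude a nearly reversed ranking. Suppose $\cos\phi\le0$. Since $\hat b_k$ is increasing, $\langle S,\hat b\rangle\ge0$. From $w_*\cdot G=0$ and (4),
$$\langle Z,b\rangle=\cos\phi\,\langle S,\hat b\rangle+\sin\phi\,\langle m,\hat b\rangle\le\frac{M_0}{L}\sqrt V\,\|\bar b\|\sin\phi.$$
The law of total variance gives
$$\|b\|^2\ge\kappa\sin^2\phi+\|\bar b\|^2\ge2\sqrt\kappa\,\|\bar b\|\sin\phi.$$
Combining these with (3),
$$\|b\|^2\le L\langle Z,b\rangle\le\frac{M_0\sqrt V}{2\sqrt\kappa}\,\|b\|^2.$$
The last factor in front of $\|b\|^2$ is below one, so $\|b\|=0$. This is impossible: each $Z_k$ is atomless, and some $Z_k$ has positive probability in $[-B-1,B+1]$, where $b_k$ is strictly increasing. ∎

### 4.3 Consistency on long lists

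**Theorem 2 (Self-logging corrects the ranking).** *The following hold uniformly over users satisfying (2) and over self-consistent models.*

1. *For any bounded feature law and a balanced loss, $\phi\to0$ as $\tau+1/K\to0$.*
2. *For smoothed features and a balanced loss, $\phi\le C(\tau+1/K)$.*
3. *For smoothed features, the standard loss, and $1/(Ak)\le e_k\le A/k$,*
$$\phi\le C\big(\tau\log K+1/\sqrt{\log K}\big).$$

Part 3 covers the decay of position bias simulated in [1], with no reweighting.

*Proof.* Theorem 1 implies $\phi\le CV/\kappa$. This also holds when its hypothesis fails, because $\phi\le\pi$. We bound $\kappa$ and $V$ in turn.

*Step 1: $\kappa\ge cK\min_ka_k$.* Let $\chi$ clip its argument to $[-B-1,B+1]$. By (2), $|b_k(z)-b_k(z')|\ge\ell|\chi(z)-\chi(z')|$. By (P1) and (P2), the numerator in the definition of $\kappa$ is therefore at least
$$\ell^2K\min_ka_k\cdot\mathbb E\operatorname{Var}(\chi(Z)\mid S).$$
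Suppose $|Z|\le B+1$ and $|\chi(Z)-\mathbb E[\chi(Z)\mid S]|\le t\sin\phi$. Then $v_*\cdot X$ lies in an interval of length $2t$ determined by $S$. For smoothed features, this has probability at most $t$. For bounded features, it confines $X$ to a set of volume at most $2t(2B)^{d-1}$, and absolute continuity applies. In both cases some $t>0$, independent of $u$ and $w_*$, makes the probability at most $1/4$. Since $\mathbb P(|Z|\le B+1)\ge1/2$, we get $\mathbb E\operatorname{Var}(\chi(Z)\mid S)\ge t^2\sin^2\phi/4$.

*Step 2: smoothness of $m_v$ and $\bar b_k$ for smoothed features.* Given $S=s$, the law of $Y$ is tilted by $\exp(s\,u\cdot Y-(u\cdot Y)^2/2)$. For bounded $g$, it follows that
$$\frac{d}{ds}\mathbb E[g(Y)\mid S=s]=\operatorname{Cov}(g(Y),u\cdot Y\mid S=s).$$
Let $\nu(s)=\operatorname{Var}(u\cdot Y\mid S=s)$. Taking $g=u\cdot Y$ gives $\int\nu\le2B$, and taking $g=v\cdot Y$ gives $|m_v'|\le B\sqrt\nu$.

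Conditionally, $Z=s\cos\phi+(v_*\cdot Y+N_0)\sin\phi$, where $N_0$ is an independent standard normal. Thus (2) gives
$$|\bar b_k'(s)|\le\sqrt{\nu(s)}+C|\cos\phi|\;\mathbb E\frac1{1+(s\cos\phi+N_0\sin\phi)^2}.$$
By Jensen's inequality and a change of variables, the square of the last term has integral at most $C$. So $|m_v'|$ and all $|\bar b_k'|$ are bounded by one function $\psi$ with $\int\psi^2\le C$.

*Step 3: within-rank variance for smoothed features.* The Poincaré inequality for $U\sim\mathrm{Beta}(\alpha,\beta)$ states that [15, Appendix B]
$$\operatorname{Var}g(U)\le\frac{\mathbb E[U(1-U)g'(U)^2]}{\alpha+\beta}.$$
Under sorting, $F(S_k)$ is a beta variable with $\alpha+\beta=K+1$. Also, $F(1-F)/f\le C/(1+|s|)$, by the Gaussian Mills ratio bound applied to each component of the mixture. Hence, under sorting,
$$\operatorname{Var}g(S_k)\le C\int\frac{g'(s)^2\,\pi_k(s)}{1+|s|}\,ds.\tag{5}$$
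Shuffling adds at most $\tau(\sup g-\inf g)^2$. With Step 2, we conclude that
$$V\le C\tau+C\sup_{u,s}\frac{\sum_ka_k\pi_k(s)}{1+|s|}.\tag{6}$$

*Step 4: the three cases.* For a balanced loss, $\kappa\ge c$ and $\sum_ka_k\pi_k\le A/K$. This proves part 2. Part 1 follows from $\kappa\ge c$ and Appendix B, which shows that $V\to0$ for bounded features.

In part 3, $a_k\asymp1/(k\log K)$, so $\kappa\ge c/\log K$. The binomial formula gives
$$\sum_k\frac{\pi_k(s)}k=\frac{1-F(s)^K}{K(1-F(s))}.$$
This is always at most one. For $s\le\sqrt{\log K}$ it is at most $CK^{-1/4}$, since then $1-F(s)\ge cK^{-3/4}$. Substituting into (6) finishes the proof. ∎

Thus, *on long lists, a two-tower model that fits its own logs ranks almost correctly, even though its click model has the wrong form.*

## 5 RQ2: Training in the Feedback Loop

We now take $e_k=1$ and the standard loss. Position bias of bounded ratio is still covered, since it can be absorbed into $b_k$. Fix $0<R_0\le R_1$, start with $|w_0|\in[R_0,R_1]$, and repeat:

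1. Serve the ranker $w_t$ and fit the bias tower to its logs.
2. Set $w_{t+1}=w_t+\eta(G_t+\zeta_t)$, where $G_t$ is the negative gradient from Section 4.1.
3. If necessary, rescale $w_{t+1}$ to have norm in $[R_0,R_1]$.

Rescaling does not change the ranking. The arbitrary vectors $\zeta_t$ allow for errors in the gradient, such as sampling noise. Let $W=\sup_u\|S\|^2$ be the within-rank variance of the score.

**Theorem 3 (Convergence of the loop).** *Fix $\bar\phi<\pi$. There are constants $c,C$, also depending on $\bar\phi,R_0,R_1$, such that if $\phi_0\le\bar\phi$, $0<\eta\le c$ and $|\zeta_t|\le\varepsilon\le1$, then*
$$\phi_t\le C\big(e^{-c\eta t}+V+W+\varepsilon\big).$$
*For bounded features, $V+W\to0$ as $\tau+1/K\to0$. For smoothed features, $V+W\le C(\tau+\log\log(K+1)/K)$.*

*Proof.* Write $w_t=\rho u$ and $g=G_t+\zeta_t$, and let $g_\perp$ be the component of $g$ orthogonal to $u$. Let $\Gamma>0$ be a constant lower bound on $\kappa/L$, and let $\Lambda=L(1+B^2)$. Since $\|\hat b\|\le R_1\sqrt W/4$, Lemma 1 gives
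$$v_*\cdot g\ge\Gamma\sin\phi_t-\mathcal E,\qquad|g_\perp|\le\Lambda\sin\phi_t+\mathcal E,$$
where $\mathcal E=V+R_1\sqrt{VW}/4+\varepsilon$.

By (P1), $|g|\le\sqrt{1+B^2}+1$. For small $\eta$, the next direction is therefore the normalization of $u+hg_\perp$, where
$$h=\frac{\eta}{\rho+\eta\,u\cdot g}\in\Big[\frac{\eta}{2R_1},\frac{2\eta}{R_0}\Big].$$
As $|u+hg_\perp|\ge1$, normalizing is projection onto the unit ball and cannot increase the distance to $w_*$. With $D_t=|u-w_*|$,
$$\begin{aligned}D_{t+1}^2&\le D_t^2-2h\sin\phi_t\,(\Gamma\sin\phi_t-\mathcal E)+h^2(\Lambda\sin\phi_t+\mathcal E)^2\\&\le D_t^2-\tfrac12h\Gamma\sin^2\phi_t+2h\mathcal E^2/\Gamma,\end{aligned}$$
provided $h\le\min\{\Gamma/(4\Lambda^2),1/(2\Gamma)\}$, which holds for small $\eta$.

We may assume $\bar\phi\ge\pi/2$. Put $q=\cos^2(\bar\phi/2)$ and $M=4\mathcal E^2/(q\Gamma^2)$. While $\phi_t\le\bar\phi$, we have $\sin^2\phi_t\ge qD_t^2$, and so
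$$D_{t+1}^2\le(1-\alpha_t)D_t^2+\alpha_tM,\qquad\alpha_t=hq\Gamma/2\in[c\eta,1].$$
If $M>2$, then $\mathcal E\ge c$ and the claimed bound is trivial. Otherwise induction gives $\phi_t\le\bar\phi$ and $D_t^2\le4e^{-c\eta t}+M$. The bound follows from $\phi_t\le\pi D_t/2$. The estimates for $V$ and $W$ are in (6) and Appendix B. ∎

Thus, *continual training on the live ranker reaches the accuracy of Theorem 2, up to a factor $\log\log K$, without exploration.*

## 6 RQ3: Randomization and Sample Weights

The correction in [1] divides each observation's loss by the probability, given the candidate set, that this document is shown at this rank. For any $\tau>0$, the expected weighted loss is $K$ times the loss under uniform shuffling. Its unique minimizer, which we call the *IPS model*, is therefore the self-consistent model for $\tau=1$.

### 6.1 A matching lower bound

Let $X=(Z,Q)=\iota\,(1,1)+N$ in $\mathbb R^2$, where $\iota$ is a uniform random sign. Users follow an additive model with nonlinear relevance:
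$$e_k=1,\qquad b_k(z)=\sigma(\theta_k^*+\tanh z),\qquad\theta_k^*\in[-1,0].$$
We train with the standard loss, so part 2 of Theorem 2 applies.

**Theorem 4 (The cost of randomization).** *On this instance, there is an absolute constant $c>0$ such that, for all $K\ge2$ and $\tau\in[0,1]$, every self-consistent model satisfies*
$$\phi\ge c\Big(\tau+\frac1K\Big)\qquad\text{and}\qquad\phi+\min_{\beta\in\mathbb R}\frac1K\sum_k(\theta_k-\theta_k^*-\beta)^2\ge c.$$
*In particular, the IPS model has $\phi\ge c$ for every $K$ and every $\tau>0$.*

*Proof.* We show that an accurate ranking would force an accurate fit of $\tanh$, which the model cannot provide. Let $\overline{\mathbb E}$ average over a uniform rank $k$ and the document shown there. By (P1), it agrees with $\mathbb E$ on functions of $X$ alone.

Put $\xi=Q-\tanh Z$ and $\lambda=u_1+u_2$. Gaussian conditioning gives
$$\mathbb E[Q\mid S]=\tanh(\lambda S)+u_2\big(S-\lambda\tanh(\lambda S)\big).$$
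Since $|\lambda-1|\le2\phi$, $|u_2|\le\phi$ and $|Z-S|\le\phi|X|$, we have $\mathbb E\big|\mathbb E[\xi\mid S]\big|\le C\phi$.

Let $r_k=b_k(Z)-\hat b_k(S)$. The first-order conditions make this residual orthogonal to functions of the rank and to linear functions of $X$. Hence
$$\overline{\mathbb E}\big[(\theta_k^*-\theta_k+Q-\rho S)\,r_k\big]=0.$$
The first factor equals $\xi$ plus the difference between the true and fitted logits. As $\sigma$ is increasing and $1/4$-Lipschitz, that difference times $r_k$ is at least $4r_k^2$. Splitting $r_k$ at $b_k(S)$ and using (P2), we get
$$4\,\overline{\mathbb E}r_k^2\le|\overline{\mathbb E}\,\xi r_k|\le\mathbb E|\xi(Z-S)|+\mathbb E\big|\mathbb E[\xi\mid S]\big|\le C\phi.$$
Replacing $b_k(Z)$ by $b_k(S)$ changes $r_k$ by at most $\phi|X|$. The true logits lie in $[-2,1]$, so
$$\overline{\mathbb E}\min\{\Delta_k(S)^2,1\}\le C\phi,\qquad\Delta_k(s)=\theta_k^*-\theta_k+\tanh s-\rho s.\tag{7}$$

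We now bound the left side from below. The slope of $\tanh$ exceeds $3/4$ on $[0,\frac12]$ and is below $1/2$ on $[1,\frac32]$. On one of these intervals, call it $I$, every $\Delta_k$ is monotone with $|\Delta_k'|\ge1/8$. The set $\{s\in I:|\Delta_k(s)|\le t\}$ then has length at most $16t$. Moreover, $\mathbb P(S\in I)\ge p$ for an absolute $p>0$.

Consider any $K$ score laws that average to the law of $S$ and whose densities on $I$ are at most some $M\ge1$. Taking $t=p/(32M)$ gives, under these laws,
$$\overline{\mathbb E}\min\{\Delta_k(S)^2,1\}\ge t^2(p-16tM)\ge c/M^2.\tag{8}$$
Shuffled lists allow $M=1$. Sorted lists allow $M=C\sqrt K$, because $F$ is bounded away from 0 and 1 on $I$, so the binomial probabilities $\pi_k$ are at most $C/\sqrt K$ there. Together with (7), this yields $C\phi\ge c(\tau+(1-\tau)/K)$, which proves the first claim.

For the second claim, note that for any $\beta$,
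$$\min\{|\tanh S-\rho S-\beta|,1\}\le\min\{|\Delta_k(S)|,1\}+|\theta_k-\theta_k^*-\beta|.$$
The left side has mean square at least $c$, by the argument for (8) with $M=1$. Square, average, and apply (7). ∎

### 6.2 How badly can propensity weighting rank?

**Proposition 5 (Nearly complete reversal).** *There are a bounded feature law and a user satisfying (2) such that, for every $K$ and every $\tau>0$, the IPS model misorders at least 99% of document pairs. With $\tau=0$, the fraction misordered by any self-consistent model tends to zero as $K\to\infty$.*

*Proof.* Take $w_*=(1,0)$, $e_k=1$ and $b_k(z)=\sigma(\tanh z)$. By symmetry, the IPS model is ordinary logistic regression with an intercept and does not depend on $K$.

First put mass $0.998$ at $(0,0)$ and mass $0.001$ at each of $(1,0)$ and $(2,1)$. The unique minimizer fits all three points exactly, with $w=(\tanh1,\ \tanh2-2\tanh1)$. Then
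$$w\cdot(1,2)=2\tanh2-3\tanh1<0<w_*\cdot(1,2).$$
Now spread each atom uniformly over a rectangle of length $t$ along $(1,2)$ and width $t^2$. As $t\to0$, the convex losses converge pointwise, so their minimizers converge to the one above. The difference of two documents from the heavy rectangle aligns with $\pm(1,2)$ in probability. The misordered fraction therefore has lower limit at least $0.998^2>0.99$. Fix a small $t$. The second statement follows from part 1 of Theorem 2. ∎

The misordered documents in this example are close in relevance, so the proposition concerns pairwise accuracy rather than lost clicks.

Thus, *propensity weighting removes the dependence between rank and score that lets the bias tower absorb the model's error.*

## 7 Discussion

### 7.1 Practical implications

Our results agree with [1] that deterministic logging can leave the position parameters biased. In Theorem 4, their error stays bounded away from zero as the ranking becomes exact. Position bias recovery is therefore an unreliable proxy for ranking quality under misspecification. This offers one possible explanation for the mismatch between the two reported in Appendix C of [1].

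The choice of correction should depend on which tower is needed. If only the relevance tower is served and the mismatch is one of functional form, propensity weights can do harm. A bias tower learned in the loop, in turn, should not be reused as an estimate of user examination.

### 7.2 Limitations

All queries draw candidates from one distribution. If score distributions vary widely across queries, rank no longer determines score and $V$ need not be small. The tower is linear in fixed features and must be able to express the correct order. We do not cover cascade users or policies with access to hidden features, including the expert policy of [1].

The analysis is at the population level, apart from the error allowance in Theorem 3. Constants are not optimized, and we report no experiments on the size of the effect at typical list lengths. Theorem 3 concerns small steps, and we do not claim that repeated retraining from scratch converges.

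## 8 Conclusion

We asked what a misspecified two-tower model learns when it is its own logging policy. If it can represent the correct order and clicks increase with relevance, it learns that order on long lists. For smoothed features and a balanced loss, the worst-case error is of order exactly $\tau+1/K$, while the error under propensity weighting can remain constant. The misspecification ends up in the bias tower, which is discarded at serving time.

## References

[1] P. Hager, O. Zoeter, M. de Rijke. Unidentified and confounded? Understanding two-tower models for unbiased learning to rank. arXiv:2506.20501, 2025.

[2] H. Guo et al. PAL: A position-bias aware learning framework for CTR prediction in live recommender systems. RecSys, 2019.

[3] L. Yan et al. Revisiting two-tower models for unbiased learning to rank. SIGIR, 2022.

[4] Y. Zhang et al. Towards disentangling relevance and bias in unbiased learning to rank. KDD, 2023.

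[5] M. Chen et al. Identifiability matters: Revealing the hidden recoverable condition in unbiased learning to rank. ICML, 2024.

[6] M. A. Islam, K. Vasilaky, E. Zheleva. A control function framework for mitigating position bias in learning to rank systems. RecSys, 2026.

[7] K.-C. Li, N. Duan. Regression analysis under link violation. *Annals of Statistics* 17, 1989.

[8] A. T. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[9] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[10] F. Balabdaoui, P. Groeneboom, K. Hendrickx. Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46, 2019.

[11] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[12] D. Banerjee, A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.

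[13] M. Dimakopoulou, Z. Zhou, S. Athey, G. Imbens. Balanced linear contextual bandits. AAAI, 2019.

[14] S. Arya, C. S. Ong. Elicitation and decision geometry in single-index bandits. arXiv:2609.35622, 2026.

[15] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261, 2019.

## A Existence of self-consistent models

Regard $G$ as a function of $(\rho,u)\in[0,\infty)\times\mathbb S^{d-1}$. Since hyperplanes have probability zero, $F(u\cdot x)=\mathbb P(u\cdot(X-x)\le0)$ is continuous in $u$. The optimal $\theta_k$ is the unique root of a continuous, strictly monotone equation, so it is continuous in $(\rho,u)$. By dominated convergence, $G$ is continuous.

At $\rho=0$, (3) gives $w_*\cdot G=\langle Z,b\rangle\ge\|b\|^2/L>0$.

For fixed $u$, the function $\rho\mapsto\min_\theta\mathcal L_u(\theta,\rho u)$ is convex with derivative $-u\cdot G$. The expected cross-entropy of a logit $t$ at rank $k$ is at least $\delta e_k|t|$. The function is therefore at least $\delta\rho\sum_ka_k\min_s\mathbb E|S_k-s|$, which tends to infinity. So $u\cdot G<0$ for large $\rho$. Monotonicity in $\rho$ and compactness give one $R$ that works for all $u$.

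Suppose $G$ had no zero with $0<\rho\le R$. Then $G/|G|$ would be a homotopy of self-maps of the sphere. The map at $\rho=0$ misses $-w_*$ and has degree zero. The map at $\rho=R$ has no fixed point and has degree $(-1)^d$. This is a contradiction. ∎

## B Remaining variance estimates

**Bounded features.** Let $S_k'$ come from an independent list, and let $\overline{\mathbb E}$ include an average over $k$. For two sorted lists, $K^{-1}\sum_k|S_k-S_k'|$ is the $L^1$ distance between their empirical distribution functions, whose expectation is at most $2B/\sqrt K$. Allowing for shuffles,
$$\overline{\mathbb E}|S_k-S_k'|\le4B(\tau+K^{-1/2})=:\gamma.$$
For a balanced loss, this gives $W\le AB\gamma$.

Let $p$ be the feature density, and put $p_s(y)=p(su+y)$ for $y\perp u$. Define
$$J(s,s')=\big\|p_s/f(s)-p_{s'}/f(s')\big\|_1.$$
The functions $m_v$ and $\bar b_k$ are bounded, and they change by at most $C(|s-s'|+J(s,s'))$ between $s$ and $s'$. Hence
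$$V\le C\gamma+C\sup_u\overline{\mathbb E}J(S_k,S_k').$$

Fix $\varepsilon>0$. Choose a compactly supported Lipschitz function $\tilde p$ with $\|p-\tilde p\|_1\le\varepsilon$, and put $\omega(s)=\|p_s-\tilde p_s\|_1$. Then $\int\omega\le\varepsilon$, and $\|\tilde p_s-\tilde p_{s'}\|_1\le C_\varepsilon|s-s'|$ uniformly in $u$. We have $J\le2$ and $J\le2\|p_s-p_{s'}\|_1/\max\{f(s),f(s')\}$, so
$$J(s,s')\le\frac{2\omega(s)}{f(s)}+\frac{2\omega(s')}{f(s')}+2\cdot\mathbf 1\{f(s)<\varepsilon\}+\frac{2C_\varepsilon}{\varepsilon}|s-s'|.$$
By (P1), $\overline{\mathbb E}J\le4(1+B)\varepsilon+2C_\varepsilon\gamma/\varepsilon$. Letting $\gamma\to0$ and then $\varepsilon\to0$ proves $V\to0$.

**Smoothed features.** Take $a_k=1/K$. Split $S$ into its clipping at $\pm s_K$, where $s_K=B+\sqrt{2\log K}$, and a remainder. Under sorting, (5) and (P1) give
$$\|S\|^2\le\frac CK\int_{-s_K}^{s_K}\frac{ds}{1+|s|}+2\,\mathbb E(|S|-s_K)_+^2\le\frac{C\log\log(K+1)}K.$$
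Centering each $S_k$ at its mean under sorting shows that shuffling adds at most $2\tau\operatorname{Var}S\le2\tau(1+B^2)$. This gives the bound on $W$ in Theorem 3. ∎
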